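# Sharp limits for adaptive Gauss–Hermite likelihood maximization in binary latent variable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent variable models for binary data are often fitted by maximizing an adaptive Gauss–Hermite approximation of the likelihood. We study the global maximizer when no bound is placed on the fitted loadings, in logit and probit models with fixed numbers $p$ of items and $q$ of factors. With a large number $k$ of points per dimension, the approximate probabilities of the response patterns can add up to more than one, and the largest excess has exact order $k^{-1/2}$. For $p\ge 2q+1$ and a sample of size $n$, the worst-case error of the fitted distribution, over a box of true parameters centred at the origin, has exact order $\max(n^{-1/2},k^{-1/4})$. The non-adaptive rule achieves $\max(n^{-1/2},k^{-1/2})$. For almost every probit model with $q_0\ge1$ factors and $p\ge2q_0+1$, the likelihood ratio statistic for additional factors grows like $n/\sqrt k$ when $k$ is large but $o(n^2)$. The threshold for BIC to find $q_0$ is $k\asymp(n/\log n)^2$. A logit example with a weak factor shows that, at any fixed $k$, spurious loadings can persist on a compact parameter space as $p$ grows.

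## 1. Introduction

Tests and questionnaires record binary answers that are thought to reflect a few unobserved traits. The analyst has to decide how many traits there are and how strongly each item depends on them. Both questions can be posed within the Generalized Linear Latent Variable Model (GLLVM) of Moustaki and Knott [13]. The items $y_1,\dots,y_p$ are independent given a standard normal vector $z\in\mathbb R^q$, and

$$P(y_j=1\mid z)=G(\alpha_{0j}+\alpha_j^Tz),\qquad j=1,\dots,p.$$

We take $G$ to be either the logistic distribution function or the standard normal one, $\Phi$. If $\varphi$ denotes the standard normal density and $\theta$ collects the intercepts $\alpha_{0j}$ and the loadings $\alpha_j$, a response pattern $y$ has probability

$$f_\theta(y)=\int_{\mathbb R^q}F_y(z)\,dz,\qquad F_y(z)=\prod_{j=1}^pG\{(2y_j-1)(\alpha_{0j}+\alpha_j^Tz)\}\prod_{r=1}^q\varphi(z_r).\tag{1.1}$$

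A standard way to evaluate (1.1) is the Adaptive Gauss–Hermite (AGH) quadrature, which moves and rescales the nodes separately for each pattern (Naylor and Smith [14], Liu and Pierce [12], Schilling and Bock [17]). The estimates can be sensitive to the number $k$ of points (Lesaffre and Spiessens [10]), so it is important to know how fast they improve with $k$.

Bianconcini [2] addressed this question for GLLVMs and stated the rate $\max(n^{-1/2},p^{-[k/3+1]})$. Her conditions include uniform convergence of the approximate log-likelihood, together with compactness of the parameter space or concavity. Jin and Andersson [8] corrected the exponent of the integration error to $[(k+2)/3]$, and Bilodeau, Stringer and Tang [3, 4] obtained stochastic versions. For general approximations, Ogden [16] gave conditions for valid inference in terms of the score. Griebel *et al.* [7] showed that a logarithmic number of points can suffice on a compact parameter space.

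The closest work to ours is by Nicosia [15]. He showed that, when the curvature of a one-dimensional integrand vanishes at its mode, AGH can overestimate a cell probability by enough to outweigh a Kullback–Leibler loss. The maximizer is then inconsistent even as $k\to\infty$. We use the same comparison of excess mass with loss of fit. His source of error is absent from (1.1), however, because the curvature is never below one. In his setting such a bound restores consistency.

In this paper, we determine how far the theory can be extended for model (1.1) when the fitted loadings are left free. For fixed $p\ge2q+1$ and large $k$, the uniform counterpart of the rate in [2] is exactly $\max(n^{-1/2},k^{-1/4})$. Order $n^2$ points per dimension are therefore necessary and sufficient for uniform root-$n$ accuracy of the fitted distribution, whereas order $n$ suffices without adaptation. The threshold $n^2$ also governs tests for the number of factors. We prove this for almost every probit model with enough items, and for the test of independence under either link, where we find the exact constant.

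The remaining sections are arranged as follows. Section 2 defines the estimator. Section 3 gives the size of the excess mass and its consequences for estimation and for the choice of $q$. Section 4 treats an example with arbitrary fixed $k$ and growing $p$, and Section 5 concludes. The proofs are in the appendices.

## 2. Maximization of the adaptive Gauss–Hermite likelihood

For $q\le p$, let $\Theta_q$ be the set of all parameters that satisfy the usual constraints $\alpha_{jr}=0$ for $r>j$. The space $\Theta_0$ describes independent items and involves no integral. Put $\rho=-\log G$. Both links satisfy $0<\rho''\le1$, so $L=-\log F_y$ obeys

$$I\preceq\nabla^2L(z)\preceq\Big(1+\sum_j|\alpha_j|^2\Big)I.\tag{2.1}$$

Let $\hat z$ be the minimizer of $L$, and let $T$ be the lower triangular Cholesky factor with $TT^T=\{\nabla^2L(\hat z)\}^{-1}$. Let $x_1<\dots<x_k$ and $w_1,\dots,w_k$ be the Gauss nodes and weights for $\varphi$, and put $W_i=w_i/\varphi(x_i)$. The AGH approximation used in [2] is

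$$\tilde f_\theta(y)=\det T\sum_{i_1,\dots,i_q}W_{i_1}\cdots W_{i_q}\,F_y\{\hat z+T(x_{i_1},\dots,x_{i_q})^T\}.\tag{2.2}$$

The non-adaptive Gauss–Hermite (GH) rule is obtained by setting $\hat z=0$ and $T=I$. Near the origin, the spacing of the nodes is asymptotic to

$$h=\pi/\sqrt k.$$

Consider a sample of size $n$ from $f_0=f_{\theta_0}$, with relative frequencies $\hat f_n(y)$. The exact, approximate and saturated log-likelihoods are

$$\ell(\theta)=n\sum_y\hat f_n\log f_\theta,\qquad\tilde\ell(\theta)=n\sum_y\hat f_n\log\tilde f_\theta,\qquad\ell_{\rm sat}=n\sum_y\hat f_n\log\hat f_n.$$

To avoid questions of existence, we call *AGH estimator* any $\hat\theta\in\Theta_q$ with $\tilde\ell(\hat\theta)\ge\sup_{\Theta_q}\tilde\ell-1$. The exact and GH estimators are defined in the same way. The results hold for every such choice.

Since each pattern has its own grid, the total mass $Z(\theta)=\sum_y\tilde f_\theta(y)$ need not be one. With $K$ the Kullback–Leibler divergence,

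$$\tilde\ell(\theta)-\ell_{\rm sat}=n\log Z(\theta)-nK\{\hat f_n,\tilde f_\theta/Z(\theta)\}.\tag{2.3}$$

An error in the total mass enters (2.3) linearly, whereas an error in the shape of the distribution enters quadratically. For the GH rule the total mass is always one.

We write $\|\cdot\|$ for the $\ell^1$ norm over patterns and put $\xi_n=n\|\hat f_n-f_0\|^2$, so that $E\xi_n\le2^p$. Except in Section 4 and Appendix D, $p$ and $q$ are fixed, the positive constants $c,C,k_0$ do not depend on $n$ or $k$, and it is understood that $k\ge k_0$.

## 3. Statistical properties of the global maximizer

### 3.1. Total mass of the approximation

We first bound the amount by which AGH can overestimate a probability.

**Proposition 3.1.1 (Uniform error).** *For every pattern $y$:*

1. *$\tilde f_\theta(y)\le f_\theta(y)+Ch$ for all $\theta\in\Theta_q$;*
2. *$|\tilde f_\theta(y)-f_\theta(y)|\le Ch$ if $\max_j|\alpha_j|\le k^{1/4}$;*
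3. *for each fixed $B$, $|\tilde f_\theta(y)-f_\theta(y)|\le C_B/k$ if $\max_j|\alpha_j|\le B$.*

*The absolute error of the GH rule is at most $Ch$ for all $\theta$.*

The first bound is attained, in order, near Heywood cases, where one item is a deterministic function of the factors. Fix the parameters $\theta'$ of items $2,\dots,p$. For a pattern $v$ of these items, let $F_v$ be the integrand (1.1) without item 1. Let $m_v$ be the first coordinate of its mode, and put

$$\psi_v(t)=\int F_v(t,z_2,\dots,z_q)\,dz_2\cdots dz_q .$$

If item 1 is the indicator of $z_1>t$, the responses have the distribution

$$f^*_t(0,v)=\int_{-\infty}^t\psi_v,\qquad f^*_t(1,v)=\int_t^\infty\psi_v.$$

We call the threshold $t$ *regular* if $t\ne m_v$ for all $v$ and

$$D(t)=\sum_v\operatorname{sgn}(t-m_v)\,\psi_v(t)\ne0.$$

**Proposition 3.1.2 (Excess mass).** *Fix $\theta'$ and $t_0$. Suppose that either $t_0$ is regular or all the loadings in $\theta'$ are zero. Then there are $\theta_k\in\Theta_q$ such that*

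$$\|\tilde f_{\theta_k}-f^*_{t_0}\|\le Ch,\qquad Z(\theta_k)\ge1+ch.$$

*In the second case, one can have $Z(\theta_k)=1+\tfrac12\varphi(t_0)h+o(h)$.*

The two propositions give $\sup_\theta Z(\theta)-1\asymp k^{-1/2}$.

The excess is produced by the adaptation itself. When item 1 is very steep, one of its two responses agrees with the mode determined by the other items. For that response, the mode and the curvature do not detect the step, so the grid stays coarse and the threshold is in effect rounded. For the opposite response, the mode is pushed against the step, the curvature is large, and the grid is fine. A strip of width of order $h$ can thus be counted twice. The same spacing underlies the suboptimality of the GH rule for integrands of finite smoothness (Kazashi, Suzuki and Goda [9]).

### 3.2. Rate of convergence

Let $\Theta_q(M)$ be the set of parameters in $\Theta_q$ with all entries in $[-M,M]$. In the next result the true parameter lies in this box, while the maximization is over $\Theta_q$.

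**Proposition 3.2.1 (Exact uniform rate).** *Let $q\ge1$, $p\ge2q+1$ and $M>0$. For all $n\ge1$ and $k\ge k_0$, the AGH estimator satisfies*

$$c\max(n^{-1/2},k^{-1/4})\le\sup_{\theta_0\in\Theta_q(M)}E\|f_{\hat\theta}-f_{\theta_0}\|\le C\max(n^{-1/2},k^{-1/4}).\tag{3.1}$$

*For the GH estimator, the same supremum is at most $C\max(n^{-1/2},k^{-1/2})$.*

The lower bound comes from true models with small loadings. Their integrands are nearly Gaussian, so checking the quadrature at the true parameter would reveal no problem.

**Proposition 3.2.2 (Spurious large loadings).** *Let $q\ge1$. There are $c_0,C>0$ such that the following holds for every $B$ and all $k\ge k_0(B)$. If the true intercepts are zero and the true loadings satisfy $\max_j|\alpha_j|\le c_0k^{-1/8}$, then*

$$P\Big(\max_j|\hat\alpha_j|\le B\Big)\le C\sqrt k/n.$$

This is not caused by a lack of identification. For the true parameters in Lemma C.2, every distribution close enough to $f_0$ has loadings of norm at most one. The loadings of the exact estimator therefore obey this bound with probability tending to one.

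### 3.3. Choice of the number of factors

For $q_0<q$, the likelihood ratio statistic computed by AGH is

$$\tilde\Lambda(q_0,q)=2\Big(\sup_{\Theta_q}\tilde\ell-\sup_{\Theta_{q_0}}\tilde\ell\Big).$$

The exact statistic is bounded in probability under the null hypothesis, although its limit need not be chi-squared (Chen, Moustaki and Zhang [5]).

**Proposition 3.3.1 (A sufficient number of points).** *For either link and every fixed $\theta_0\in\Theta_q$, if $k/n^2\to\infty$, then $\sup_{\Theta_q}\tilde\ell-\sup_{\Theta_q}\ell\to0$ in probability.*

Under this condition, the AGH and exact statistics differ by $o_p(1)$ under the null hypothesis. The order $n^2$ cannot be lowered. For the probit link this is so at almost every true parameter, whatever the size of the loadings. The reason is that a superfluous factor can absorb the normal residual of one item, which creates a Heywood case with no loss of fit.

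**Proposition 3.3.2 (Spurious factors).** *Let $G=\Phi$, $q_0\ge1$ and $p\ge2q_0+1$. For Lebesgue-almost every $\theta_0\in\Theta_{q_0}$ there are $c,C,k_0$ such that, for $q_0<q\le p$ and any sequence $k=k_n\ge k_0$,*

$$c\frac n{\sqrt k}-C\xi_n\le\tilde\Lambda(q_0,q)\le C\frac n{\sqrt k}+C\xi_n\tag{3.2}$$

*with probability tending to one. In particular, if $k=o(n^2)$, a test with any fixed critical value rejects the true model with probability tending to one.*

*Let $\hat q$ minimize the BIC, $-2\sup_{\Theta_q}\tilde\ell+\dim(\Theta_q)\log n$, over $0\le q\le q_{\max}$, where $q_0<q_{\max}\le p$. Then*

$$P(\hat q=q_0)\to1\ \text{ if }\ \frac{k(\log n)^2}{n^2}\to\infty,\qquad P(\hat q>q_0)\to1\ \text{ if }\ \frac{k(\log n)^2}{n^2}\to0.$$

For the test of independence against one factor, both links are covered and the constant is explicit.

**Proposition 3.3.3 (Test of independence).** *Let the items be independent, with $P(y_j=0)=\Phi(\tau_j)$. For either link, if $k\to\infty$ and $k=o(n^2)$, then*

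$$\frac{\sqrt k}{n}\,\tilde\Lambda(0,1)\to\pi\max_j\varphi(\tau_j)\quad\text{in probability}.\tag{3.3}$$

If some item has probability one half, the leading term of the statistic is about $1.25\,n/\sqrt k$. By contrast, the GH log-likelihood never exceeds $\ell_{\rm sat}$, and the GH error at $\theta_0$ is $O(1/k)$ by Lemma A.3. The GH statistic is therefore $O_p(1+n/k^2)$ in both of the last two propositions.

## 4. An example with a fixed number of points and many items

The results above need $k$ to be large. The next one covers every $k$, including the Laplace approximation $k=1$. It also allows $p$ to grow and uses a compact parameter space, as in [2].

**Proposition 4.1.** *Let $G$ be logistic, $q=1$, and $k\ge1$ be fixed. There are $\alpha_*\in\mathbb R$ and $\gamma,a_0\in(0,1)$, depending only on $k$, with the following property.*

*Fix $M\ge|\alpha_*|+1$ and restrict both likelihoods to the box $|\alpha_{0j}|\le M$, $|\alpha_j|\le1$. Let $p=p_n\ge2$ satisfy $p\log p=o(n)$. Let the true parameter lie in the box, with $\alpha_{01}=\alpha_*$ and $\sum_j\alpha_j^2\le\gamma$. Then, with probability tending to one,*

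$$\tilde\ell(\hat\theta)\ge\sup\ell+n\gamma/2\qquad\text{and}\qquad\max_j|\hat\alpha_j|>a_0.$$

For instance, if all true loadings equal $(\gamma/p)^{1/2}$, the largest estimated loading stays above $a_0$ as $n$ and $p$ grow. The rates in powers of $p$ presuppose that the information about $z$ grows like $p$. The example shows that a growing number of items cannot replace that assumption.

## 5. Conclusions

We have shown that, in binary GLLVMs with a fixed number of items and free loadings, AGH can create probability mass of exact order $k^{-1/2}$. The global maximizer exploits this mass whenever the true distribution is within a small multiple of $k^{-1/4}$ of a suitable Heywood case. This yields the uniform rate (3.1). Under the conditions of Section 3.3, it also yields the thresholds $n^2$ for likelihood ratio tests and $(n/\log n)^2$ for BIC.

The results concern global maximization, with nodes adapted through the mode and the curvature. They do not exclude an accurate local maximizer near the true value, and they do not cover adaptation through posterior moments. Proposition 3.3.2 is proved only for the probit link, since a normal factor does not reproduce a logistic residual exactly.

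In practice, a fitted log-likelihood above $\ell_{\rm sat}$ is proof of excess mass. When $2^p$ is moderate, computing $n\log Z(\hat\theta)$ shows how much of the reported log-likelihood is due to it.

## Appendix A: The Gauss–Hermite rule as a Riemann sum

Put $S=\frac12\sum_iW_i$ and $b_i=-S+W_1+\dots+W_i$. The *cells* $I_i=[b_{i-1},b_i]$ have lengths $W_i$ and midpoints $\bar x_i$. Recall that $|x_i|<2\sqrt k$. The first lemma collects classical facts.

**Lemma A.1.**

(a) *$x_i\in I_i$ for every $i$.*

(b) *$W_i\le Ck^{-1/2}\max\{k^{-2/3},\,1-|x_i|/(2\sqrt k)\}^{-1/2}$. In particular, $W_i\le Ck^{-1/6}$ and $W_i\le Ch(1+|x_i|)$.*

(c) *$S>\sqrt k$. If $|x_i|\le\sqrt k$, both $W_i$ and $x_{i+1}-x_i$ equal $h\{1+O((1+x_i^2)/k)\}$. For every $i$, $|\bar x_i-x_i|\le C(1+|x_i|^3)/k$.*

*Proof.* Part (b) is the estimate of the Christoffel function in Theorem 1.1 of Levin and Lubinsky [11], applied to the weight $e^{-x^2/2}$ and evaluated at the nodes.

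Part (a) is a Posse–Markov–Stieltjes inequality (Freud [6]); we include the argument. By symmetry, it is enough to show that, for $x_j>0$,

$$\sum_{|x_i|<x_j}W_i\le2x_j\le\sum_{|x_i|\le x_j}W_i.\tag{A.1}$$

List the numbers $s_i=x_i^2$ with multiplicity, and delete one copy of $s^*=x_j^2$. Those below $s^*$ form a lower list and those above form an upper list. The remaining copy of $s^*$ is assigned to one of the two.

Let $\omega(s)=\prod_{\rm upper}(s_i-s)$. To the left of the upper list, all derivatives of $g(s)=\sqrt{2\pi}\,e^{s/2}/\omega(s)$ are positive. Let $R$ be the Hermite interpolant of $g$ on the lower list, with $R=0$ if that list is empty. Newton's formula gives $R\ge0$ on $[s^*,\infty)$. On $[0,s^*)$, the difference $g-R$ has the sign of $\prod_{\rm lower}(s-s_i)$.

Put $P=\omega R$. Every positive value other than $s^*$ occurs twice in the lists. Hence $P(x^2)\ge1\{|x|\le x_j\}/\varphi(x)$ if $s^*$ is in the lower list, and $P(x^2)\le1\{|x|<x_j\}/\varphi(x)$ if it is in the upper list. In both cases equality holds at all nodes. The Gauss rule integrates $P(x^2)$ exactly, because its degree is at most $2k-4$. This gives (A.1).

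For (c) we use the differential equation, as is done for the central nodes in [15]. The function $\chi=He_k\sqrt{\varphi/k!}$ satisfies $\chi''+V\chi=0$ with $V=k+\frac12-x^2/4$. Put $\mathcal E=\chi'^2+V\chi^2$. Then $W_i=1/\mathcal E(x_i)$. Since $\mathcal E'=V'\chi^2$, we have $|(\log\mathcal E)'|\le|V'|/V$, and so $\mathcal E(x)=\mathcal E(0)\{1+O(x^2/k)\}$ for $|x|\le\frac32\sqrt k$. Stirling's formula gives $\mathcal E(0)=h^{-1}\{1+O(1/k)\}$, which proves the estimate of $W_i$. Sturm's comparison theorem gives the estimate of the gaps and shows that $x_k>\sqrt k$.

For $|x_i|\le\sqrt k$, the increments of $\bar x_i-x_i$ are therefore $O(h(1+x_i^2)/k)$. Its value at a central node is $O(h/k)$ by symmetry. Summing the increments proves the last claim in this range. For the other nodes it follows from (a) and (b). ∎

For a function $\Gamma$ on $\mathbb R^d$, write $Q\Gamma=\sum W_{i_1}\cdots W_{i_d}\Gamma(x_{i_1},\dots,x_{i_d})$, and let $\mathcal B=[-S,S]^d$.

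**Lemma A.2.** *Let $\Gamma$ be log-concave, with $0\le\Gamma(u)\le|\det T|\,e^{-|Tu|^2/2}$ for a nonsingular matrix $T$ of operator norm at most one. Then $|Q\Gamma-\int_{\mathcal B}\Gamma|\le C_dh$.*

*Proof.* Group consecutive cells into blocks $J$ of length between 1 and 3. Let $l_J$ be the length of the longest cell in $J$. By Lemma A.1(a), the quadrature error on $J$ for a nonnegative unimodal function $g$ is at most $2l_J\sup_Jg$.

Now $\Gamma$ is unimodal in each coordinate. Replacing sums by integrals one coordinate at a time, the error on a box $\mathcal J=J_1\times\dots\times J_d$ is at most $C(l_{J_1}+\dots+l_{J_d})\sup_{\mathcal J}\Gamma$.

Let $U$ be normal with density $(4\pi)^{-d/2}|\det T|\,e^{-|Tu|^2/4}$. For $u,u'\in\mathcal J$ we have $|Tu'|^2\le2|Tu|^2+18d$. Hence $\sup_{\mathcal J}\Gamma\le CP(U\in\mathcal J)$, and the total error is at most

$$C\sum_{r=1}^d\sum_Jl_J\,P(U_r\in J).$$

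Blocks that meet $[-\sqrt k,\sqrt k]$ have $l_J\le Ch$, and contribute $O(h)$. A centred normal density of any variance is at most $1/|x|$ at $x$, so $P(U_r\in J)\le3/\sqrt k$ for the other blocks. Among these, the $m$th block from either end has $l_J\le Ck^{-1/4}(m-2)^{-1/2}$ for $m\ge3$, by Lemma A.1(b). There are $O(\sqrt k)$ blocks, so these $l_J$ have a bounded sum. ∎

**Lemma A.3.** *If $\Gamma$ and its partial derivatives of order at most two are bounded in absolute value by $Me^{-|u|}$, then $|Q\Gamma-\int\Gamma|\le CM/k$. When $d=1$, we also have, for every $j$,*

$$\Big|\sum_{i\le j}W_i\Gamma(x_i)-\int_{-\infty}^{b_j}\Gamma\Big|\le CM/k.$$

*Proof.* Consider a product $\mathcal I$ of cells, with node $x$ and midpoint $\bar x$. By Taylor's formula and Lemma A.1, the error on $\mathcal I$ is at most

$$CM\operatorname{vol}(\mathcal I)\,e^{-|x|}\{|\bar x-x|+(\operatorname{diam}\mathcal I)^2\}\le\frac{CM}k\int_{\mathcal I}(1+|u|^3)e^{-|u|}\,du.$$

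Sum over the cells. The integral outside $\mathcal B$ is negligible because $S>\sqrt k$. ∎

We need two more bounds in one dimension. Suppose that $0\le g\le\varphi$, that $\mu$ and the total variation of $g$ are bounded, and that $0<\sigma\le1$. Then

$$\sigma\sum_iW_i\,g(\mu+\sigma x_i)\le\int g+C\sigma k^{-1/6},\tag{A.2}$$

$$\sigma\sum_iW_i\,g(\mu+\sigma x_i)=\int g+O(\sigma h)\qquad\text{if }\sigma\ge k^{-2/5}.\tag{A.3}$$

Both follow by bounding the error of a Riemann sum by its mesh times the total variation. For (A.3) this is applied to the cells with $|x_i|\le\sqrt k$. The rest of the line corresponds to arguments of size at least $k^{1/10}-C$, where both the sum and the integral are negligible.

*Proof of Proposition 3.1.1.* Put $\Gamma(u)=\det T\,F_y(\hat z+Tu)$, so that $Q\Gamma=\tilde f_\theta(y)$ and $\int\Gamma=f_\theta(y)$. By (2.1), $F_y(z)\le e^{-|z-\hat z|^2/2}$ and $T$ has norm at most one. Lemma A.2 gives part 1.

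Under the condition of part 2, (2.1) gives $|Tu|\ge ck^{1/4}$ outside $\mathcal B$. The integral over that region is negligible, and Lemma A.2 gives the two-sided bound.

In part 3, $\nabla^2L$ and $T^{-1}$ are bounded, and $|\nabla L(z)|\le C_B|z-\hat z|$. Thus Lemma A.3 applies to $\Gamma$.

For the GH rule, apply Lemma A.2 with $\Gamma=F_y$ and $T=I$. The integral outside $\mathcal B$ is again negligible. ∎

## Appendix B: Behavior of the approximation near a Heywood case

Give item 1 the linear predictor $a(z_1-t)$. Consider a pattern $(y_1,v)$, and put

$$s=2y_1-1,\qquad\sigma=T_{11},\qquad\eta=sa(\hat z_1-t).$$

The pattern is *concordant* if $s(m_v-t)>0$, and *discordant* otherwise.

Let $\bar L(z_1)$ be the minimum of $-\log F_v$ over $z_2,\dots,z_q$. This function is smooth and is minimized at $m_v$. Its second derivative is a Schur complement of the Hessian, so $1\le\bar L''\le C$. Put $\sigma_v=\bar L''(m_v)^{-1/2}$ and $\lambda=G'/G$. The mode and the scale satisfy

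$$s\bar L'(\hat z_1)=a\lambda(\eta),\qquad\sigma^{-2}=\bar L''(\hat z_1)+a^2\rho''(\eta).\tag{B.1}$$

The function $\lambda$ is positive and decreasing. We have $\rho''=G\lambda$ for the logit link and $\rho''(x)=\lambda(x)\{x+\lambda(x)\}$ for the probit link. In both cases,

$$\lambda(x)\le e^{-x},\qquad\tfrac12\lambda(x)\le\rho''(x)\le2x\lambda(x)\qquad(x\ge1).\tag{B.2}$$

**Lemma B.1.** *Let $a\to\infty$, with $t$ and $\theta'$ bounded. Then $\hat z$ stays bounded. For a concordant pattern, $\eta\ge a|t-m_v|$ and $|\hat z_1-m_v|\le a\lambda(\eta)$. For a discordant pattern, $\eta\to\infty$ and*

$$\tfrac12(\eta+a|t-m_v|)\le\sigma^{-2}\le Ca\log a.$$

*Proof.* By (B.1), the quantity $\Delta=s(\hat z_1-m_v)$ is positive and $\Delta\le a\lambda(\eta)\le C\Delta$.

In the concordant case, $\eta/a=\Delta+|t-m_v|$. If $\Delta\ge1$, then $\eta\ge a$ and $1\le ae^{-a}$, which is false. So $\Delta<1$.

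In the discordant case, $\Delta=\eta/a+|t-m_v|$. The inequality $a\lambda(\eta)\le C\Delta$ forces $\eta\to\infty$. Then $\eta/a\le ae^{-\eta}$ gives $\eta\le2\log a$, so $\Delta$ is bounded. The bounds on $\sigma^{-2}$ follow from (B.1) and (B.2).

In both cases $\hat z_1$ is bounded. The other coordinates of $\hat z$ maximize $F_v(\hat z_1,\cdot)$, so they are bounded too. ∎

Now fix $\theta'$, take $a=k^{2/3}$, and call the resulting parameter $\theta(t)$. We say that $t$ is *admissible* if, for all $v$ and $i$,

$$|t-m_v|\ge h,\qquad|t-m_v-\sigma_vx_i|\ge k^{-3/5}.$$

Define the rounded threshold $\beta_v(t)=m_v+\sigma_vb_j$, where $j$ is the number of indices with $m_v+\sigma_vx_i<t$. On bounded sets, Lemma A.1(c) shows that $\beta_v(t)-t$ is a sawtooth function. Between consecutive points $m_v+\sigma_vx_i$, it decreases with slope $-1$ from $\sigma_vh/2+O(1/k)$ to $-\sigma_vh/2+O(1/k)$.

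**Lemma B.2.** *Uniformly over admissible $t$ in a bounded set,*

$$\tilde f_{\theta(t)}(y_1,v)-f_t^*(y_1,v)=\begin{cases}\operatorname{sgn}(t-m_v)\,\psi_v(t)\{\beta_v(t)-t\}+o(h)&\text{if the pattern is concordant},\\ o(h)&\text{if it is discordant}.\end{cases}$$

*Proof.* We first sum over the last $q-1$ coordinates. Partition $H=\nabla^2L(\hat z)$ after its first row and column. Then

$$T=\begin{pmatrix}\sigma&0\\ \sigma r&T'\end{pmatrix},\qquad r=-H_{22}^{-1}H_{21},\qquad T'T'^T=H_{22}^{-1}.$$

Item 1 does not contribute to $H_{21}$ or $H_{22}$, so $r$, $T'$ and $T'^{-1}$ are bounded.

Put $\zeta_i=\hat z_1+\sigma x_i$. For a fixed first index $i$, the other sums in (2.2) apply $Q$ to the function

$$u\mapsto\det T'\,F_v(z),\qquad z=\big(\zeta_i,\ \hat z_{2:q}+r(\zeta_i-\hat z_1)+T'u\big).$$

The derivatives of $F_v$ of order at most two are $O(e^{-|z|^2/3})$, and $|u|\le C(1+|z|)$. So Lemma A.3 applies with $M=Ce^{-\zeta_i^2/4}$. Since $\sigma\sum_iW_ie^{-\zeta_i^2/4}\le C$ by Lemma A.1, we obtain

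$$\tilde f_{\theta(t)}(y_1,v)=\sigma\sum_iW_i\,G\{sa(\zeta_i-t)\}\,\psi_v(\zeta_i)+O(1/k).\tag{B.3}$$

For a discordant pattern, Lemma B.1 gives $k^{-2/5}\le\sigma\le Ck^{-1/12}$. By (A.3), the sum in (B.3) is within $o(h)$ of the corresponding integral. That integral equals $f^*_t(y_1,v)+O(1/a)$, and $1/a=o(h)$.

For a concordant pattern, $\eta\ge ah\ge k^{1/6}$. By Lemma B.1, (B.1) and (B.2), the differences $\hat z_1-m_v$ and $\sigma-\sigma_v$ are smaller than every power of $1/k$. Hence $\zeta_i$ lies on the same side of $t$ as $m_v+\sigma_vx_i$, and $a|\zeta_i-t|\ge k^{1/15}/2$. We may therefore replace $G$ in (B.3) by an indicator. Up to $O(1/k)$, Lemma A.3 now gives $\int_{-\infty}^{\beta_v(t)}\psi_v$ if $t>m_v$, and $\int_{\beta_v(t)}^\infty\psi_v$ if $t<m_v$. Since $\beta_v(t)-t=O(h)$, the claim follows. ∎

*Proof of Proposition 3.1.2.* Let $t_0$ be regular. Consider the window $[t_0,t_0+Nh]$, where the constant $N\ge1$ will be chosen below. For admissible $t$ in the window, Lemma B.2 gives $\|\tilde f_{\theta(t)}-f^*_{t_0}\|=O(h)$ and

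$$Z(\theta(t))=1+X(t)+o(h),\qquad X(t)=\sum_v\operatorname{sgn}(t_0-m_v)\,\psi_v(t_0)\{\beta_v(t)-t\}.$$

We must show that the sawtooth functions in $X$ do not cancel.

The integral of each sawtooth over a complete tooth is $O(h/k)$. There is thus a constant $C_1$, independent of $N$, such that for large $k$ we have $|X|\le C_1h$ and $|\int X|\le C_1h^2$ on the window. Moreover, the window splits into at most $C_1N$ intervals, on each of which $X$ is linear with slope $-D(t_0)$.

On such an interval of length $l$, we have $\int|X|\ge|D(t_0)|\,l^2/4$. The Cauchy–Schwarz inequality then gives, over the whole window,

$$\int|X|\ge\frac{|D(t_0)|Nh^2}{4C_1}.$$

Fix $N\ge8C_1^2/|D(t_0)|$. Then

$$\int X^+=\tfrac12\Big(\int|X|+\int X\Big)\ge\frac{|D(t_0)|Nh^2}{16C_1}.$$

The inadmissible points of the window have measure $O(k^{-3/5})$, and contribute $o(h^2)$ to this integral. Some admissible $t$ therefore has $X(t)\ge|D(t_0)|h/(32C_1)$. Take $\theta_k=\theta(t)$.

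If the loadings in $\theta'$ vanish, then $m_v=0$, $\sigma_v=1$ and $\sum_v\psi_v=\varphi$. Choose a node with $|x_j|\ge2h$ and $|x_j-t_0|\le5h$. The point $t=x_j+\operatorname{sgn}(x_j)k^{-3/5}$ is admissible, and $\operatorname{sgn}(t)\{\beta_v(t)-t\}=h/2+o(h)$. Lemma B.2 completes the proof. ∎

## Appendix C: Rates for the estimators and the likelihood ratio statistics

For probability vectors $g$ and $g'$, we use the standard bounds

$$\tfrac12\|g-g'\|^2\le K(g,g')\le\|g-g'\|^2/\min g'.\tag{C.1}$$

**Lemma C.1.**

(a) *If $\min f_0\ge\delta$ and $\|\tilde f_\theta-f_0\|\le r\le\delta/4$, then*
$$\tilde\ell(\theta)-\ell_{\rm sat}\ge n\log Z(\theta)-C_\delta(\xi_n+nr^2).$$

(b) *For every $\theta$,*
$$\tilde\ell(\theta)-\ell_{\rm sat}\le Cnh-\tfrac1{12}\,n\|f_\theta-\hat f_n\|^2.$$

*Proof.* Put $g=\tilde f_\theta/Z$, so that $\|g-\tilde f_\theta\|=|Z-1|$. In (a) we have $\|g-f_0\|\le2r$ and $\min g\ge\delta/2$. Apply (2.3) and (C.1).

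For (b), put $d=(1-Z)^+\le1$. By Proposition 3.1.1(1), both $|Z-1|$ and $\|\tilde f_\theta-f_\theta\|$ are at most $Ch+d$, and $\log Z\le Ch-d$. Hence

$$\|f_\theta-\hat f_n\|^2\le3\|g-\hat f_n\|^2+Ch^2+12d.$$

The claim follows from (2.3) and (C.1). ∎

By Lemma C.1(a) and Proposition 3.1.1(3),

$$\tilde\ell(\theta_0)-\ell_{\rm sat}\ge-C(\xi_n+n/k).\tag{C.2}$$

Combining this with Lemma C.1(b), every AGH estimator satisfies

$$\|f_{\hat\theta}-f_0\|^2\le C\{h+(1+\xi_n)/n\}.\tag{C.3}$$

Both bounds are uniform over $\theta_0\in\Theta_q(M)$.

### C.1. Recovering the loadings from the covariances

We use an identity of Anderson and Rubin [1]. Let $\Sigma$ have rank at most $q$. Let $I$ and $J$ be disjoint sets of $q$ indices, neither containing $j$, with $\Sigma_{IJ}$ nonsingular. Then

$$\Sigma_{jj}=\Sigma_{jJ}\Sigma_{IJ}^{-1}\Sigma_{Ij}.\tag{C.4}$$

The right-hand side involves only off-diagonal entries.

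Next, consider parameters whose marginal probabilities stay away from 0 and 1. Write $\alpha_j=r_j\nu_j$, with $r_j\ge0$ and $|\nu_j|=1$. For a standard normal variable $U$, put

$$g_j(x)=G(\alpha_{0j}+r_jx),\qquad\kappa_j=E\{Ug_j(U)\}\,\nu_j=E\{G'(\alpha_{0j}+r_jU)\}\,\alpha_j.$$

The condition on the margins gives $|\alpha_{0j}|\le C(1+r_j)$. Any sequence of functions $g_j$ therefore has a subsequence converging in $L^2(\varphi)$ to a monotone function, which is nonconstant unless $r_j\to0$. Together with the two formulas for $\kappa_j$, this gives $|\kappa_j|\asymp\min(r_j,1)$.

By Hoeffding's covariance formula, two nonconstant monotone functions of correlated normal variables have nonzero covariance. Passing to subsequences, we deduce that, for $i\ne j$,

$$\operatorname{Cov}(y_i,y_j)\to0\quad\text{implies}\quad\kappa_i^T\kappa_j\to0.\tag{C.5}$$

By Taylor's formula, the $L^2(\varphi)$ distance from $g_j$ to the affine functions is at most $C\min(r_j,1)^2$. Mehler's expansion of the covariance in powers of $\nu_i^T\nu_j$ then gives

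$$|\operatorname{Cov}(y_i,y_j)-\kappa_i^T\kappa_j|\le C(\kappa_i^T\kappa_j)^2.\tag{C.6}$$

Fix a $p\times q$ matrix that obeys the zero constraints, has rows $a_j$ of norm at most one, and has all its $q\times q$ minors nonzero. The condition on the minors holds almost everywhere. Let $\theta_\epsilon$ have zero intercepts and loadings $\epsilon a_j$.

**Lemma C.2.** *Let $p\ge2q+1$. There is $c>0$ such that, for all small $\epsilon>0$, every $\theta\in\Theta_q$ with $\|f_\theta-f_{\theta_\epsilon}\|\le c\epsilon^2$ has $\max_j|\alpha_j|\le1$.*

*Proof.* Otherwise there is a sequence with $\epsilon\to0$, $\|f_\theta-f_{\theta_\epsilon}\|=o(\epsilon^2)$ and $\max_jr_j>1$. By (C.6), the covariances under $\theta_\epsilon$ equal $G'(0)^2\epsilon^2a_i^Ta_j+o(\epsilon^2)$. The same is then true under $\theta$. By (C.5) and (C.6), the vectors $\kappa_j$ of $\theta$ satisfy

$$\epsilon^{-2}\kappa_i^T\kappa_j\to G'(0)^2a_i^Ta_j\qquad(i\ne j).$$

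Applying (C.4) to their Gram matrix gives $|\kappa_j|^2=O(\epsilon^2)$ for every $j$. Thus all $r_j\to0$, a contradiction. ∎

### C.2. Proofs for Section 3.2

*Proof of Proposition 3.2.2.* Let $\epsilon$ be the largest norm of a true loading vector. Since $Ez=0$, the distribution $f_0$ is within $C\epsilon^2$ of the uniform one. The uniform distribution is $f^*_0$ for $\theta'=0$. As $\varphi(0)/2>1/6$, Proposition 3.1.2 and Lemma C.1(a) give

$$\sup\tilde\ell-\ell_{\rm sat}\ge nh/6-C(\xi_n+nh^2+n\epsilon^4)\ge nh/8-C\xi_n,$$

provided that $c_0$ is small and $k$ is large.

If $\max_j|\alpha_j|\le B$, then (2.3) and Proposition 3.1.1(3) give $\tilde\ell(\theta)-\ell_{\rm sat}\le C_Bn/k$. For $k\ge k_0(B)$, the event $\max_j|\hat\alpha_j|\le B$ therefore implies $nh/10\le1+C\xi_n$. Apply Markov's inequality. ∎

*Proof of Proposition 3.2.1.* The upper bound follows from (C.3).

The lower bound $cn^{-1/2}$ holds for any estimator. It follows from Le Cam's two-point argument, comparing $\theta_0=0$ with the parameter whose only nonzero entry is an intercept of order $n^{-1/2}$. This proves (3.1) when $n\le C'\sqrt k$, for any fixed $C'$.

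For $n>C'\sqrt k$, take $\theta_0=\theta_\epsilon$ with $\epsilon=c_0k^{-1/8}$. If $C'$ is large, Proposition 3.2.2 gives $\max_j|\hat\alpha_j|>1$ with probability at least one half. On this event, Lemma C.2 gives $\|f_{\hat\theta}-f_0\|\ge ck^{-1/4}$.

Finally, the GH approximation $\bar f_\theta$ is a probability vector within $Ch$ of $f_\theta$ for every $\theta$. By (C.1), the GH estimator $\bar\theta$ satisfies

$$\tfrac12\|\hat f_n-\bar f_{\bar\theta}\|^2\le K(\hat f_n,\bar f_{\theta_0})+1/n\le C\{h^2+(1+\xi_n)/n\}.$$

The triangle inequality gives the last claim. ∎

### C.3. Proofs for Section 3.3

*Proof of Proposition 3.3.1.* By (C.3), with probability tending to one, $\min f_{\hat\theta}\ge c$ for all AGH estimators. Proposition 3.1.1(1) then gives $\sup\tilde\ell\le\sup\ell+Cnh$.

Conversely, let $\ell(\theta)\ge\sup\ell-1$. By (C.1), $\|f_\theta-\hat f_n\|^2\le C(1+\xi_n)/n$. Define $\theta^\dagger$ by multiplying $(\alpha_{0j},\alpha_j)$ by $k^{1/4}/|\alpha_j|$ for each item with $|\alpha_j|>k^{1/4}$. The old and new response functions of such an item are both within $Ck^{-1/4}$, in mean, of the indicator of the same half-space.

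Put $d=\tilde f_{\theta^\dagger}-f_\theta$. Proposition 3.1.1(2) gives $\|d\|\le C\sqrt h$ and $|\sum_yd(y)|\le Ch$. With probability tending to one, uniformly over such $\theta$,

$$\tilde\ell(\theta^\dagger)-\ell(\theta)=n\sum_yd+n\sum_y\Big(\frac{\hat f_n}{f_\theta}-1\Big)d+O(n\|d\|^2)\ge-C\big\{nh+\sqrt{nh(1+\xi_n)}\big\}.$$

Since $nh\to0$, the result follows. ∎

*Proof of Proposition 3.3.2.* Outside a null set, all $q_0\times q_0$ minors of the true loading matrix are nonzero, and $\alpha_1^T\alpha_j\ne0$ for every $j$. We assume both conditions.

*The true distribution is a regular Heywood case in $\Theta_q$.* Write $y_j=1\{\alpha_{0j}+\alpha_j^Tz+e_j>0\}$, with independent standard normal $e_j$. Put

$$z_1^*=\frac{\alpha_1^Tz+e_1}{(1+|\alpha_1|^2)^{1/2}},\qquad t_0=\frac{-\alpha_{01}}{(1+|\alpha_1|^2)^{1/2}}.$$

Complete $z_1^*$ to an orthonormal basis $z_1^*,\dots,z^*_{q_0+1}$ of the span of $z$ and $e_1$. By the Gram–Schmidt process, we may arrange that item $j$ involves only the first $j$ basis elements. Add factors with zero loadings to reach dimension $q$. Then $y_1=1\{z_1^*>t_0\}$, and $f_0=f^*_{t_0}$ for a parameter $\theta'$ that does not depend on $\alpha_{01}$.

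For any choice of signs $s_v$, the function

$$t\mapsto\sum_vs_v\psi_v(t)/\varphi(t)=\sum_vs_vP(v\mid z_1^*=t)$$

is real analytic. Indeed, each term is a nondegenerate normal orthant probability whose mean is affine in $t$. All items load on $z_1^*$, so the conditional law of $v$ tends to a point mass as $t\to\infty$. The function therefore tends to $\pm1$ and has only countably many zeros. Hence $t_0$ is regular for all but countably many $\alpha_{01}$, and so for almost every $\theta_0$.

Proposition 3.1.2 and Lemma C.1 now give

$$cnh-C\xi_n\le\sup_{\Theta_q}\tilde\ell-\ell_{\rm sat}\le Cnh\qquad(q>q_0).\tag{C.7}$$

*Models with at most $q_0$ factors.* Put $\bar\alpha_j=\alpha_j/(1+|\alpha_j|^2)^{1/2}$. A bivariate normal orthant probability is continuous and strictly increasing in the correlation. So if $f_\theta\to f_0$, the tetrachoric correlations $\bar\alpha_i^T\bar\alpha_j$, $i\ne j$, converge to their true values.

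This is impossible with fewer than $q_0$ factors, because the limit has a nonzero off-diagonal minor of order $q_0$. With $q_0$ factors, (C.4) shows that each $|\bar\alpha_j|$ converges to its true value, which is less than one. Hence some neighbourhood of $f_0$ contains no distribution from a smaller model, and the parameters in $\Theta_{q_0}$ that map into it have bounded loadings.

For $k_0$ large, (C.2), (C.3) and Proposition 3.1.1(3) then give, with probability tending to one,

$$-C(\xi_n+n/k)\le\sup_{\Theta_{q_0}}\tilde\ell-\ell_{\rm sat}\le Cn/k.\tag{C.8}$$

Subtracting (C.8) from (C.7) proves (3.2).

For the smaller models, Lemma C.1(b) gives $\sup\tilde\ell-\ell_{\rm sat}\le-cn$ with probability tending to one. In view of (C.8), BIC does not select them when $k_0$ is large. Since $\dim\Theta_q$ is strictly increasing for $q\le p$, the statements on $\hat q$ follow by comparing (3.2) with $\log n$. ∎

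*Proof of Proposition 3.3.3.* We have $\sup_{\Theta_0}\ell-\ell_{\rm sat}=O_p(1)$ and $nh\to\infty$. When $q=1$, the items may be relabelled freely. Proposition 3.1.2 and Lemma C.1(a), applied to the item with the largest $\varphi(\tau_j)$, give the lower bound in (3.3).

For the upper bound, by (2.3) and (C.3) it suffices to show that

$$Z(\theta)-1\le\tfrac12h\max_j\varphi(\tau_j)+o(h)\tag{C.9}$$

along any sequence with $k\to\infty$ and $f_\theta\to f_0$. We may pass to subsequences. If the loadings are bounded, (C.9) follows from Proposition 3.1.1(3).

Otherwise, after relabelling the items and reflecting $z$, item 1 has predictor $a(z-t)$ with $a\to\infty$ and $t\to\tau_1$. By (C.5), the other loadings tend to zero. Thus $\theta'$ is bounded, and $F_v\to P(v)\varphi$ locally uniformly, where $P(v)$ is the true probability of $v$. Lemma B.1 applies.

If $\sigma\to0$ for a pattern, then $\tilde f_\theta\le f_\theta+o(h)$ at that pattern. This follows from (A.2) when $\sigma<k^{-2/5}$, and from (A.3) otherwise. By Lemma B.1, this case includes all discordant patterns.

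For each $v$, at most one pattern remains, and we may assume that its $\sigma$ is bounded away from zero. Let $e$ have distribution function $G$, and put $t'=t+e/a$. Then $G\{sa(z-t)\}=P\{s(z-t')>0\}$. The quadrature error is therefore the average, over $t'$, of the errors of the same rule for the functions $F_v(z)1\{s(z-t')>0\}$.

By (A.3), these errors are $O(h)$ uniformly in $t'$. With probability tending to one, $|t'-t|\le a^{-1/2}$. For such $t'$, Lemmas A.3 and A.1(c) bound the error by

$$\tfrac12\sigma hP(v)\varphi(\tau_1)+o(h).$$

Since $\sigma\le1$, summing over $v$ gives (C.9). ∎

## Appendix D: Proof of Proposition 4.1

*A single item with excess mass.* Consider one logit item with loading 1 and intercept $\log\epsilon$. Its two integrands are

$$F_0(z)=\frac{\varphi(z)}{1+\epsilon e^z},\qquad F_1(z)=\frac{\epsilon e^{1/2}\varphi(z-1)}{1+\epsilon e^z}.$$

As $\epsilon\to0$, the first has mode $-\epsilon+O(\epsilon^2)$ and scale $1-\epsilon/2+O(\epsilon^2)$. The second has mode $1+O(\epsilon)$ and scale $1+O(\epsilon)$. Put $R(x)=e^x-1-x-x^2/2$. Substitution in (2.2) gives

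$$\tilde f(0)=1-\epsilon\Big\{\tfrac32+\sum_iw_iR(x_i)\Big\}+O(\epsilon^2),\qquad\tilde f(1)=\epsilon e^{1/2}+O(\epsilon^2).$$

Since $\int R\varphi=e^{1/2}-3/2$, the total mass is

$$Z_1=1+\epsilon\Big\{\int R\varphi-\sum_iw_iR(x_i)\Big\}+O(\epsilon^2).$$

The Gauss rule is exact for odd moments and never overestimates an even moment. It strictly underestimates all high even moments, because its nodes are bounded. The term in braces is thus positive.

Define $\gamma=\log Z_1$, and define $\alpha_*$ by $G(\alpha_*)=\tilde f(1)/Z_1$. As $\epsilon\to0$, we have $\alpha_*-\log\epsilon\to1/2$. Fix $\epsilon$ so small that $\gamma\in(0,1)$ and $|\alpha_*-\log\epsilon|\le1$.

Let $\ell^\circ$ be the exact log-likelihood with the true intercepts and zero loadings. Consider the parameter that uses the item just constructed as item 1, and gives the other items their true intercepts and zero loadings. It lies in the box, and its AGH log-likelihood is exactly $\ell^\circ+n\gamma$. Therefore

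$$\tilde\ell(\hat\theta)\ge\ell^\circ+n\gamma-1.\tag{D.1}$$

*The exact likelihood.* Let $\ell_c$ be the log-likelihood at $\theta_0$ conditional on the factor values $z^{(1)},\dots,z^{(n)}$ of the subjects. Since $G'\le1/4$,

$$\ell_c-\ell^\circ\le\sum_{l,j}\{y_{jl}-G(\alpha_{0j}+\alpha_jz^{(l)})\}\,\alpha_jz^{(l)}+\frac\gamma8\sum_l(z^{(l)})^2=\frac{n\gamma}8+O_p(\sqrt n).$$

Here the first sum has mean zero and variance at most $n\gamma/4$.

On the box, $|\hat z|\le p$. Integration by parts and (2.1) give $E\{(z-\hat z)^2\mid y\}\le1$. Every partial derivative of $\log f_\theta(y)$ is therefore at most $p+1$ in absolute value. It follows that there is a grid of $\exp\{O(p\log p)\}$ parameters on which the maximum of $\ell$ is within $n\gamma/8$ of $\sup\ell$.

For each $\theta$, we have $E\exp\{\ell(\theta)-\ell_c\}=1$. Markov's inequality and a union bound over the grid give

$$\sup\ell\le\ell_c+n\gamma/8+O_p(p\log p)\le\ell^\circ+n\gamma/4+o_p(n).$$

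Together with (D.1), this proves the first claim.

*Small loadings cannot produce this gain.* Suppose that $\max_j|\alpha_j|\le a_0$. Since $|G''|\le G'$, we have $|L'''|\le a_0L''$. With $\sigma=L''(\hat z)^{-1/2}\le1$, this implies

$$\tfrac12u^2e^{-a_0|u|}\le L(\hat z+\sigma u)-L(\hat z)\le\tfrac12u^2e^{a_0|u|}.$$

Consequently, for every $p$ and every $y$,

$$\frac{\tilde f_\theta(y)}{f_\theta(y)}\le\frac{\sum_iW_i\exp(-\frac12x_i^2e^{-a_0|x_i|})}{\int\exp(-\frac12u^2e^{a_0|u|})\,du}.$$

The right-hand side tends to one as $a_0\to0$. Choose $a_0$ so that it is at most $e^{\gamma/4}$. Then $\tilde\ell(\theta)\le\sup\ell+n\gamma/4$ for all such $\theta$, and the second claim follows from the first. ∎
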